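\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,sort,comma,numbers]{natbib}
\usepackage[most]{tcolorbox}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bA}{{\boldsymbol{A}}}
\newcommand{\be}{{\boldsymbol{e}}}
\newcommand{\bg}{{\boldsymbol{g}}}
\newcommand{\bl}{{\boldsymbol{l}}}
\newcommand{\bp}{{\boldsymbol{p}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bx}{{\boldsymbol{x}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newtcolorbox{graybox}{colframe=gray!10,colback=gray!10,sharp corners,breakable}

\title{Influential Bandits Revisited: \\ One Potential Bounds the Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

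\begin{document}

\maketitle

\begin{abstract}
In the influential bandit problem, each pull shifts the losses of all $K$ arms by a row of an unknown positive semi-definite matrix. Sato and Ito proved that their Influential LCB algorithm has regret $O(KT\log T)$ against the best sequence of $T$ actions. Their proof runs a Frank--Wolfe analysis on a continuous relaxation and then controls the errors caused by old observations with a separate induction. We give a half-page proof that uses one potential, a quadratic form in the pull counts plus the algorithm's own counters. The error caused by an old observation cancels against the reset of its counter, which leaves a single telescoping inequality. The proof needs no outside result and yields the original theorem with smaller constants. We also show that its coefficient of $KT\log T$ cannot be lowered for this algorithm.
\end{abstract}

\section{Introduction}

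The standard analysis of an optimistic bandit algorithm compares the chosen arm with the best arm in each round and adds up the confidence widths~\citep{auer2002,lattimore2020}. This is not enough when actions change later losses, as they do in rotting and rising bandits~\citep{levine2017,heidari2016}. The best sequence of actions then passes through states that the algorithm never visits.

Sato and Ito~\citep{sato2025} introduced \textit{influential bandits}, in which a pull changes the loss of every arm. Their algorithm, Influential LCB, scores each arm by its last observed loss minus the age of that observation, and it pulls the arm with the lowest score. Their main result~\citep[Theorem~2.6]{sato2025} bounds its regret by
\begin{align}
  \left(\frac{5K+3}{2} + 2M\right) T + (2K + 2M + 4)\, T \log T, \label{eq:original}
\end{align}
where $K$ is the number of arms, $T$ is the horizon, and $M$ is the largest absolute initial loss.

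The algorithm takes a few lines to state, but the proof of Eq.~\ref{eq:original} takes more than sixty displayed lines. It relaxes the problem to the simplex and treats the empirical distribution of the pulls as an inexact Frank--Wolfe iterate. The resulting recursion has error terms that depend on the trajectory, and a second induction is needed to add them up. We know of no other proof. In this paper, we show that these error terms cancel round by round if one tracks a suitable quantity.

\subsection{Our contribution}

Our main contribution is a short, self-contained proof of Eq.~\ref{eq:original} for the same algorithm under the same assumptions (Theorem~\ref{thm:main}). Let $\bx$ be the vector of pull counts and $\bA$ the interaction matrix. Relying on an observation of age $c$ may add an extra $4c$ to $\bx^\top \bA \bx$. The same pull also refreshes that observation and removes $c$ from the total age of all observations. In the potential
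\begin{align*}
  \bx^\top \bA \bx + 4 \cdot (\text{total age of the observations}),
\end{align*}
the two effects cancel. The nonnegativity of one square then compares the potential directly with the best sequence of actions.

As a complement, we show that the short argument loses little. For zero initial losses, it gives the coefficient $2K + \frac{5}{2}$ in front of $T \log T$, and no coefficient below $2K - 2$ is valid for this algorithm (Proposition~\ref{prop:lower}).

\section{Influential Bandits} \label{sec:main}

We use the model of~\citep{sato2025}. An instance consists of a symmetric positive semi-definite matrix $\bA \in \mathbb{R}^{K \times K}$ and initial losses $\bl^{(1)} \in \mathbb{R}^K$, both hidden from the learner. In round $t$, the learner pulls an arm $i^{(t)} \in [K]$ and sees $l^{(t)}_{i^{(t)}} + \xi^{(t)}$, where $\xi^{(t)}$ is noise. The loss of each arm $j$ then becomes $l^{(t+1)}_j = l^{(t)}_j + \bA_{i^{(t)} j}$. The total loss of a sequence of $T$ actions is $\sum_{t=1}^T l^{(t)}_{i^{(t)}}$, evaluated along its own trajectory. The regret $R_T$ is the learner's total loss minus the smallest total loss of any such sequence. Logarithms are natural, and $M = \|\bl^{(1)}\|_\infty$.

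Let $\bx^{(t)} \in \mathbb{Z}^K$ count the pulls of each arm in the first $t$ rounds, with $\bx^{(0)} = 0$. We write
\begin{align*}
  Q(\bx) = \bx^\top \bA \bx \qquad \text{and} \qquad \bg^{(t)} = \bA \bx^{(t-1)} = \bl^{(t)} - \bl^{(1)}.
\end{align*}
Pulling arm $i = i^{(t)}$ adds the unit vector $\be^{(i)}$ to the counts. Expanding the square gives
\begin{align}
  Q(\bx^{(t)}) - Q(\bx^{(t-1)}) = 2 g^{(t)}_i + \bA_{ii}. \label{eq:square}
\end{align}
The loss formula of~\citep[Proposition~2.1]{sato2025} follows at once.

\begin{proposition} \label{prop:loss}
  Every sequence of $T$ actions has total loss $\frac{1}{2} Q(\bx^{(T)}) + \sum_{t=1}^T b_{i^{(t)}}$, where $b_i = l^{(1)}_i - \frac{1}{2} \bA_{ii}$.
\end{proposition}

\begin{graybox}
\begin{proof}
  By Eq.~\ref{eq:square}, $l^{(t)}_{i^{(t)}} = \frac{1}{2} Q(\bx^{(t)}) - \frac{1}{2} Q(\bx^{(t-1)}) + b_{i^{(t)}}$. Sum over $t$.
\end{proof}
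\end{graybox}

The assumptions and the algorithm below are those of~\citep{sato2025}. Ties may be broken arbitrarily.

\begin{assumption} \label{as:matrix}
  $|\bA_{ij}| \le 1$ for all $i, j \in [K]$.
\end{assumption}

\begin{assumption} \label{as:noise}
  $|\xi^{(t)}| \le 1$ for all $t$.
\end{assumption}

\begin{algorithm}[H]
  \caption{Influential LCB (Sato and Ito)}
  \label{alg:ilcb}
  \DontPrintSemicolon
  \nl $c^{(1)}_j \leftarrow 0$ and $\hat{l}^{(1)}_j \leftarrow -\infty$ for every arm $j$\;
  \nl \For{$t = 1, \ldots, T$}{
    \nl Pull an arm $i = i^{(t)} \in \argmin_{j} \big(\hat{l}^{(t)}_j - c^{(t)}_j\big)$ \tcp*{lowest score}
    \nl $\hat{l}^{(t+1)}_i \leftarrow l^{(t)}_i + \xi^{(t)}$ and $c^{(t+1)}_i \leftarrow 1$ \tcp*{refresh the pulled arm}
    \nl $\hat{l}^{(t+1)}_j \leftarrow \hat{l}^{(t)}_j$ and $c^{(t+1)}_j \leftarrow c^{(t)}_j + 1$ for $j \neq i$ \tcp*{age the others}
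  }
\end{algorithm}

\medskip

\begin{theorem} \label{thm:main}
  Under Assumptions~\ref{as:matrix} and~\ref{as:noise}, for every $T \ge 1$ and every realization of the noise, Algorithm~\ref{alg:ilcb} satisfies
  \begin{align*}
    R_T \le (2M + 1)\, T + \left(2K + 2M + \frac{5}{2}\right) T \log T.
  \end{align*}
  In particular, $R_T$ is at most the bound in Eq.~\ref{eq:original}.
\end{theorem}

\begin{graybox}
\begin{proof}
  Write the count vector of a best sequence as $T\bp$, where $\bp$ is a probability vector. Let $C = 4K + 4M + 5$ and, for $t \ge 1$,
  \begin{align*}
    V_t = Q(\bx^{(t)}) + 4 \sum_{j \in [K]} \big(c^{(t+1)}_j - 1\big).
  \end{align*}
  All counters equal $1$ after the first round and never fall below $1$ afterwards, so $V_1 \le 1$ and $Q(\bx^{(t)}) \le V_t$.

  Fix a round $t \ge 2$, and drop the superscript $(t)$ from $i$, $\bg$, $c$, and $\hat{l}$. We claim that
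  \begin{align}
    g_i - 2c_i \le g_j + 2(M + 1) \quad \text{for every arm } j. \label{eq:greedy}
  \end{align}
  If $i$ is pulled for the first time, this holds because $\|\bg\|_\infty \le t - 1 = c_i$. Otherwise the lowest score is finite, so every arm $k$ has been observed, most recently $c_k$ rounds ago. Hence $|\hat{l}_k - g_k| \le c_k + M + 1$, where the three terms bound the drift since then, the initial loss, and the noise. The claim now follows from $\hat{l}_i - c_i \le \hat{l}_j - c_j$. Therefore,
  \begin{align*}
    V_t - V_{t-1}
    &\stackrel{\text{(a)}}{=} 2 g_i + \bA_{ii} + 4 (K - c_i) \\
    &\stackrel{\text{(b)}}{\le} 2 \bp^\top \bA \bx^{(t-1)} + C \\
    &\stackrel{\text{(c)}}{\le} \frac{Q(\bx^{(t-1)})}{t-1} + (t-1)\, Q(\bp) + C
    \;\le\; \frac{V_{t-1}}{t-1} + t\, Q(\bp) + C,
  \end{align*}
  where (a) uses Eq.~\ref{eq:square} and the fact that the sum of the counters changes by $K - c_i$, (b) averages Eq.~\ref{eq:greedy} over $j$ with weights $p_j$, and (c) is $Q(\bx^{(t-1)} - (t-1)\bp) \ge 0$. Rearranging and dividing by $t$,
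  \begin{align}
    \frac{V_t}{t} \le \frac{V_{t-1}}{t-1} + Q(\bp) + \frac{C}{t}. \label{eq:telescope}
  \end{align}
  Summing over $t = 2, \ldots, T$ and multiplying by $T$ gives $Q(\bx^{(T)}) \le V_T \le Q(T\bp) + T + CT \log T$. Finally, each $b_j$ lies in $[-M - \frac{1}{2}, M]$, so Proposition~\ref{prop:loss} yields
  \[
    R_T \le \frac{Q(\bx^{(T)}) - Q(T\bp)}{2} + \left(2M + \frac{1}{2}\right) T \le (2M + 1)\, T + \frac{C}{2}\, T \log T. \qedhere
  \]
\end{proof}
\end{graybox}

Sato and Ito point out that summing a comparison such as Eq.~\ref{eq:greedy} does not bound the regret, because both sides are evaluated in the learner's state. Here that difficulty is the mixed term $\bp^\top \bA \bx^{(t-1)}$. Step (c) splits it into a part that belongs to the benchmark and a part that belongs to the learner, and the division by $t$ absorbs the latter.

\medskip
\noindent\textbf{Remark (The Noise).} As in the proof in~\citep{sato2025}, we measure total losses without noise. Including the noise would change the regret by at most $2T$, and Eq.~\ref{eq:original} would still follow because $3 \le \frac{5K+3}{2}$. In our proof, Assumption~\ref{as:noise} enters only through the term $M + 1$ in Eq.~\ref{eq:greedy}. For arbitrary noise, Theorem~\ref{thm:main} therefore holds with $\frac{5}{2}$ replaced by $\frac{1}{2} + 2 \max_{t \le T} |\xi^{(t)}|$.

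\section{Related Work}

The closest work is that of Sato and Ito~\citep{sato2025}, to whom the model, the algorithm, the loss formula, and the $O(KT \log T)$ bound are due. Eq.~\ref{eq:greedy} is their confidence comparison, which we extend to the first $K$ rounds. Their proof follows two quantities in two separate recursions. One is the rescaled optimality gap of the empirical distribution. The other serves to bound $\sum_t c^{(t)}_{i^{(t)}} / t$, and it uses the same update of the counter sum as our step (a). The ratio $V_t / t$ combines ingredients of both.

The simplification comes from adding the counters to the objective before making any estimate. The error in Eq.~\ref{eq:telescope} then does not depend on the trajectory, so the weighted sum of ages never arises and the second induction is not needed. We also work with the integer counts and compare them with the best sequence itself. This removes the two relaxed optimization problems, the update rule for the empirical distribution, and the Frank--Wolfe vertex, and it reduces the Taylor expansion to Eq.~\ref{eq:square}. Finally, our recursion starts from the first round, so no estimate of the state after the initial exploration is required. This is why the linear term of Theorem~\ref{thm:main} does not depend on $K$.

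The individual devices are classical. Comparing a greedy choice with an average over the target mixture is the argument of Jones~\citep{jones1992} and Barron~\citep{barron1993} in \textit{greedy approximation}. Step (c) is the quadratic case of the convexity inequality behind the \textit{Frank--Wolfe method}~\citep{frank1956}. A telescoping sum like Eq.~\ref{eq:telescope} gives the $O(\log t / t)$ rate of that method with uniform averaging~\citep[Bound~3.2]{freund2016}, and the passage between such averages and unnormalized sums is familiar from \textit{herding}~\citep{bach2012}. Agrawal and Devanur~\citep{agrawal2014} and Berthet and Perchet~\citep{berthet2017} combined Frank--Wolfe steps with optimism in bandit problems. Their confidence widths shrink with the number of pulls, whereas the widths here grow with the time since the last pull. Paying for an expensive step from a stored counter is the \textit{potential method} of amortized analysis~\citep{tarjan1985}. Our proofs invoke none of these results.

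\section{Discussions}

\subsection{Sharpness of the Bound}

The general lower bound of~\citep[Proposition~2.3]{sato2025} is $\Omega(T)$, so one may ask whether the factor $K \log T$ is an artifact of the analysis. For Algorithm~\ref{alg:ilcb}, it is not. The following proposition is independent of the proof of Theorem~\ref{thm:main}.

\begin{proposition} \label{prop:lower}
  Let $K \ge 2$, $a \in (0, 1)$, and $\bv = (a, 1, \ldots, 1)^\top \in \mathbb{R}^K$. On the noiseless instance with $\bA = \bv \bv^\top$ and $\bl^{(1)} = 0$, Algorithm~\ref{alg:ilcb} satisfies
  \begin{align*}
    \liminf_{T \to \infty} \frac{R_T}{T \log T} \ge a (1 + a^2) (K - 1).
  \end{align*}
\end{proposition}

The reason is that the algorithm returns to each of the $K - 1$ inferior arms $\Omega(\log T)$ times, and every such pull costs $\Omega(T)$. Appendix~\ref{sec:lower} gives the full proof. Letting $a \to 1$ shows that, for $M = 0$, the worst-case coefficient of $T \log T$ lies between $2K - 2$ and $2K + \frac{5}{2}$.

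\subsection{Limitation: Other Algorithms and Large Initial Losses}

Proposition~\ref{prop:lower} concerns one algorithm, and it does not decide whether a different one can achieve $O(T)$ regret. Our proof also treats the initial losses as a bounded perturbation. We do not claim that the resulting term $2MT \log T$ is necessary.

\section{Conclusion}

We have obtained two results on the Influential LCB algorithm.

\begin{itemize}
  \item We proved the regret bound of Sato and Ito, with smaller constants, from one telescoping inequality for one potential (Theorem~\ref{thm:main}).
  \item We showed that the order $KT \log T$ and its leading constant $2$ cannot be improved for this algorithm (Proposition~\ref{prop:lower}).
\end{itemize}

\appendix

\section{Proof of Proposition~\ref{prop:lower}} \label{sec:lower}

\begin{proof}
  Let $\eta = \frac{1 - a}{1 + a^2}$ and $S_t = \sum_{r < t} v_{i^{(r)}}$, so that $l^{(t)}_j = v_j S_t$ and $0 \le S_t < t$. If arm $j$ was last pulled in round $s$, its score in round $t$ is $(v_j S_s + s) - t$. We call $v_j S_s + s$ its key. The algorithm pulls each arm once in the first $K$ rounds. After that, it always pulls an arm with the smallest key, and a key changes only when its arm is pulled.

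  Suppose that an arm $j \ge 2$ is pulled in round $s$ and so receives the key $S_s + s$. Any arm pulled in a round $r \ge (1 + \eta) s$ receives a key of at least
  \begin{align*}
    a S_r + r \stackrel{\text{(a)}}{\ge} a S_s + s + (1 + a^2)(r - s) \ge a S_s + s + (1 - a) s \stackrel{\text{(b)}}{>} S_s + s,
  \end{align*}
  where (a) uses $S_r \ge S_s + a(r - s)$ and (b) uses $s > S_s$. From round $\lceil (1 + \eta) s \rceil$ on, no other arm can therefore be pulled twice before the next pull of $j$. That pull thus occurs no later than round $(1 + \eta) s + K$. By induction, the $n$-th pull of $j$ occurs no later than round $K \sum_{k=0}^{n-1} (1 + \eta)^k \le K e^{\eta n} / \eta$. Hence
  \begin{align*}
    x^{(T)}_j \ge \frac{1}{\eta} \log \frac{\eta T}{K} - 1 \quad \text{for all } j \ge 2.
  \end{align*}

  The total loss of a sequence is $\sum_{s < t} v_{i^{(s)}} v_{i^{(t)}}$, and each round belongs to $T - 1$ of these pairs. For $u, w \ge a$, we have $uw - a^2 \ge a(u - a) + a(w - a)$. Comparing with the sequence that always pulls arm $1$ gives
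  \begin{align*}
    R_T \ge \sum_{s < t} \big(v_{i^{(s)}} v_{i^{(t)}} - a^2\big) \ge a (1 - a)(T - 1) \sum_{j \ge 2} x^{(T)}_j.
  \end{align*}
  The proposition follows because $a (1 - a) / \eta = a (1 + a^2)$.
\end{proof}

\end{document}
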